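# Two-sided $\mathcal L_q$-maximal inequalities for high dimensional means from pairs of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the maximum of a high dimensional random vector can be bounded from below, and not only from above, by looking at two coordinates at a time. Let $X$ and $Y$ have zero mean. If the Laplace transform of each increment $X_i-X_j$ is at most the reciprocal modulus of the characteristic function of $Y_i-Y_j$, then $\mathbb E\max_iX_i\le 15\,\mathbb E\max_iY_i$. Nothing else is assumed about either law. Hence Talagrand's majorizing measure theorem holds for every process whose increments are individually Gaussian, without joint normality. For sample means we obtain symmetrization, desymmetrization and a two-sided Gaussian comparison in $\mathcal L_q$ when only the bivariate series are mixing. Gaussian approximation in Kolmogorov distance can fail in that setting.

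## 1 Introduction

In this paper we find the order of the maximal moment $\mathbb E\max_{1\le i\le p}|\bar x_i|^q$, where $\bar x:=n^{-1}\sum_{t=1}^nx_t$ and the $x_t=[x_{i,t}]_{i=1}^p$ have zero mean. Serial dependence is restricted only two coordinates at a time, and $p$ may be nearly exponential in $n$. Up to a factor 15 and an explicit remainder, the maximum has the same $\mathcal L_q$-norm for $\bar x$, for its block multiplier version, and for the Gaussian vector with the same covariance. These facts follow from a comparison inequality for arbitrary random vectors, which is our main result.

For independent $x_t$ and $p\ge e^{q-1}$, the inequality of Nemirovski (2000) reads
$$
\mathbb E\max_i|\bar x_i|^q\le\Big(\frac{8\ln(2p)}{n}\Big)^{q/2}\,\mathbb E\Big(\max_i\frac1n\sum_{t=1}^nx_{i,t}^2\Big)^{q/2};
$$
see Bühlmann and van de Geer (2011, Chapter 14). Its proof rests on symmetrization. Hill (2025a,b) asks what survives under dependence. He attaches one multiplier to each block of observations, and links the original and symmetrized maxima through Gaussian approximations in Kolmogorov distance.

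The mixing coefficients in Hill (2025a) involve only two coordinates, which is an attractive kind of assumption when $p\gg n$. The available Gaussian approximations, however, constrain the whole vector. They assume independence (Chernozhukov et al., 2013, 2026), joint mixing (Chang et al., 2024), or a common iid innovation sequence (Zhang and Wu, 2017). Section 3.5 shows that assumptions on pairs cannot replace these.

Another route is needed, and the obstacle is a *lower* bound. To bound one maximum by another, one has to know that the second is large. Upper bounds from increments alone are classical, by chaining. The matching lower bounds are Sudakov's minoration and the majorizing measure theorem of Talagrand (1987). Their proofs use the joint Gaussian law, for example through Slepian's lemma and concentration. Extensions to stable, Bernoulli and infinitely divisible processes also use the joint law (Marcus and Pisier, 1984; Bednorz and Latała, 2014; Bednorz and Martynek, 2022; Talagrand, 2021).

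We show that the joint law is not needed. For any zero mean $X$ and $Y$ in $\mathbb R^p$,
$$
\mathbb Ee^{\lambda(X_i-X_j)}\le\frac1{\big|\mathbb Ee^{\mathbf i\lambda(Y_i-Y_j)}\big|}\ \ \forall i,j,\ \forall\lambda>0
\quad\Longrightarrow\quad
\mathbb E\max_iX_i\le15\,\mathbb E\max_iY_i. \tag{1.1}
$$
For jointly Gaussian $Y$ this is Talagrand's comparison theorem for sub-Gaussian processes. The new point is that $Y$ may be arbitrary. For example, let $Z$ be Gaussian, and let each increment $Y_i-Y_j$, taken alone, have the law of $Z_i-Z_j$. Then
$$
\tfrac1{15}\,\mathbb E\max_iZ_i\le\mathbb E\max_iY_i\le15\,\mathbb E\max_iZ_i. \tag{1.2}
$$
As far as we know, the left inequality is new with any constant, even when all bivariate laws of $Y$ and $Z$ agree.

The closest earlier idea is due to Berman (1969, 1984). He showed that fast decay of the characteristic functions of increments makes the occupation density analytic, and so forces unbounded paths. We obtain a quantitative bound of the exact order by weighting each coordinate with its own outer function, a standard object from Hardy space theory. Our upper bound is a form of chaining. It uses the law of the maximizer, following Fernique (1975), and randomized approximations in the spirit of Audibert and Bousquet (2007) and Asadi et al. (2018). Liu (2025) describes Gaussian maxima by a related rate-distortion integral, and van Handel (2025) strengthens Talagrand's comparison to convex order. In both, the dominating vector is jointly Gaussian.

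Section 2 contains the general inequalities. Section 3 applies them to Gaussian increments and to means of bounded and unbounded data, and Section 4 concludes. Proofs not given in the text are in the appendix.

Throughout, $\mathbf i=\sqrt{-1}$, $|x|_\infty:=\max_i|x_i|$, $\|\cdot\|_q$ is the $\mathcal L_q$-norm with $q\ge1$, and $(x)_+:=x\vee0$. The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$. We set $1/0=\infty$ and $1/\infty=0$, and write
$$L:=\ln(2p)+q.$$
The constant $K$ may change from line to line and depends at most on the mixing rate.

## 2 $\mathcal L_q$-maximal inequality

Both bounds are stated through one functional. Call $k(\lambda)=[k_{ij}(\lambda)]_{i,j=1}^p$ a *kernel* if it is measurable in $\lambda$ and symmetric, with entries in $[0,1]$ and unit diagonal. For a probability vector $\mu$ on $\{1,\dots,p\}$ define
$$
\mathcal H_\mu(k,\lambda):=-\sum_i\mu_i\ln\Big(\sum_j\mu_jk_{ij}(\lambda)\Big),\qquad
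\mathcal J_\mu(k):=\int_0^\infty\mathcal H_\mu(k,\lambda)\,\frac{d\lambda}{\lambda^2}.
$$
Sums run over the support of $\mu$. The function $\mathcal H_\mu$ decreases when the entries of $k$ increase, and
$$
0\le\mathcal H_\mu(k,\lambda)\le\mathrm{Ent}(\mu):=-\sum_i\mu_i\ln\mu_i\le\ln p. \tag{2.1}
$$
For an arbitrary random vector $Y$ and a zero mean random vector $X$ we use the kernels
$$
\phi_{ij}(\lambda):=\big|\mathbb Ee^{\mathbf i\lambda(Y_i-Y_j)}\big|,\qquad
\psi_{ij}(\lambda):=\frac1{\mathbb Ee^{\lambda(X_i-X_j)}\vee\mathbb Ee^{\lambda(X_j-X_i)}}.
$$

### 2.1 Lower bound

The first result needs no assumptions.

**Proposition 2.1.** *Let $Y$ be any random vector in $\mathbb R^p$, let $\mu$ be any probability vector, and put $D:=\max_iY_i-\sum_i\mu_iY_i$. For every $y>0$,*
$$
\mathbb E\exp\Big\{2y\Big(\frac1\pi\int_0^\infty\frac{\mathcal H_\mu(\phi,\lambda)}{\lambda^2+y^2}\,d\lambda-D\Big)\Big\}\le1. \tag{2.2}
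$$
*In particular,*
$$
\mathbb ED\ge\frac1\pi\,\mathcal J_\mu(\phi). \tag{2.3}
$$

**Remark 2.1.** Suppose $\phi_{ij}(\lambda)\le\exp\{-(\lambda d)^\kappa\}$ for $i\ne j$, and take $\mu$ uniform with $p\ge3$. Then $\mathcal H_\mu\ge\ln(p/2)$ for $\lambda\ge(\ln p)^{1/\kappa}/d$, so
$$\mathbb ED\ge\frac{d\,\ln(p/2)}{\pi(\ln p)^{1/\kappa}}.$$
For $\kappa=2$ this is Sudakov's minoration, and for $1<\kappa<2$ it is the stable analogue. Neither requires a joint law.

**Remark 2.2.** The constant $1/\pi$ is optimal. Let the $Y_i$ be iid uniform on $[0,1]$, let $\mu$ be uniform, and let $p\to\infty$. Both sides of (2.3) tend to $1/2$, because $\int_0^\infty u^{-2}\ln|u/\sin u|\,du=\pi/2$.

**Remark 2.3.** Marginal laws and covariances cannot replace $\phi$. Let $Y_i=R\cos\Theta_i$, where $R^2\sim\chi^2_2$, the angles $\Theta_i$ are uniform, and all are independent. The $Y_i$ are uncorrelated standard normal variables, yet $|Y|_\infty\le R$ for every $p$.

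**Proof.** For $i$ in the support of $\mu$ put
$$h_i(\lambda):=\sum_j\mu_j\phi_{ij}(\lambda)\in[\mu_i,1],\qquad\ell_i:=-\ln h_i.$$
Each $\ell_i$ is bounded, continuous and even on $\mathbb R$. On the half-plane $\operatorname{Im}z>0$ define the nonrandom analytic function
$$
G_i(z):=\exp\Big\{\frac1{\pi\mathbf i}\int_0^\infty\frac{z\,\ell_i(\lambda)}{\lambda^2-z^2}\,d\lambda\Big\}.
$$
Since $2z/(\lambda^2-z^2)=(\lambda-z)^{-1}+(-\lambda-z)^{-1}$, the function $\ln|G_i|$ is the Poisson integral of $\ell_i/2$. Thus $G_i$ is bounded.

By Fatou's theorem, a bounded analytic function on the half-plane has boundary values almost everywhere and is their Poisson integral (Garnett, 2007, Chapters I–II). For almost every real $\lambda$ and every $y>0$ we have
$$
|G_i(\lambda)|^2=\frac1{h_i(\lambda)},\qquad
G_i(\mathbf iy)=e^{ya_i},\quad a_i:=\frac1\pi\int_0^\infty\frac{\ell_i(\lambda)}{\lambda^2+y^2}\,d\lambda.
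$$

Write $M:=\max_iY_i$ and consider the random function
$$
f(z):=\sum_i\mu_i\,G_i(z)\,e^{\mathbf iz(M-Y_i)}.
$$
It is analytic on the half-plane, and it is bounded there because $M-Y_i\ge0$. On the real line the factor $e^{\mathbf i\lambda M}$ has modulus one, so $M$ drops out of $|f(\lambda)|$. Use $2|G_i||G_j|\le|G_i|^2+|G_j|^2$ and the symmetry of $\phi$ to get, for almost every $\lambda$,
$$
\mathbb E|f(\lambda)|^2\le\sum_{i,j}\mu_i\mu_j|G_i(\lambda)||G_j(\lambda)|\,\phi_{ij}(\lambda)
\le\sum_i\mu_i|G_i(\lambda)|^2h_i(\lambda)=1.
$$
The Poisson formula, the Cauchy–Schwarz inequality and Fubini's theorem now give
$$
\mathbb E|f(\mathbf iy)|^2\le\frac1\pi\int_{\mathbb R}\frac{y}{\lambda^2+y^2}\,\mathbb E|f(\lambda)|^2\,d\lambda\le1.
$$
On the other hand, by convexity of the exponential,
$$
f(\mathbf iy)=\sum_i\mu_ie^{y(a_i+Y_i-M)}\ge\exp\Big\{y\Big(\sum_i\mu_ia_i-D\Big)\Big\}.
$$
This proves (2.2). Jensen's inequality then gives $\mathbb ED\ge\sum_i\mu_ia_i$. Let $y\downarrow0$ and use monotone convergence to obtain (2.3). $\mathcal{QED}$.

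### 2.2 Upper bound

The same functional, evaluated at the Laplace kernel, bounds the maximum from above.

**Proposition 2.2.** *Let $X$ have zero mean. Let $\tau$ be a random index with law $\mu$, which may depend on $X$ in any way. Then*
$$
\mathbb EX_\tau\le c_0\,\mathcal J_\mu(\psi),\qquad c_0:=\frac{36}{5\ln5}<4.48.
$$

**Proof.** Assume $\mathcal J_\mu(\psi)<\infty$, restrict indices to the support of $\mu$, and write $\mathcal H(\lambda):=\mathcal H_\mu(\psi,\lambda)$. Define
$$
h_i(\lambda):=\sum_j\mu_j\psi_{ij}(\lambda),\qquad
X_i^{\lambda}:=\frac1{h_i(\lambda)}\sum_j\mu_j\psi_{ij}(\lambda)X_j,\qquad
g(\lambda):=\mathbb EX^\lambda_\tau.
$$
No $\psi_{ij}$ vanishes for all $\lambda>0$, since otherwise $\mathcal H$ would be bounded away from zero and $\mathcal J_\mu(\psi)$ would be infinite. Hence $\psi_{ij}(\lambda)\to1$ as $\lambda\downarrow0$, by dominated convergence. As $\lambda\to\infty$, $\psi_{ij}(\lambda)\to0$ unless $X_i=X_j$ a.s. It follows that $g(0+)=0$ and $g(\infty)=\mathbb EX_\tau$.

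Fix $\lambda>0$ and let $\theta:=5\lambda/6$, so that $1/\theta=1/(5\lambda)+1/\lambda$. For all $i,j,l$, Hölder's inequality gives
$$
\mathbb Ee^{\theta(X_j-X_l)}\le\psi_{ij}(5\lambda)^{-1/6}\psi_{il}(\lambda)^{-5/6}\le\frac1{\psi_{ij}(5\lambda)\,\psi_{il}(\lambda)}.
$$
The variable
$$V:=\sum_{j,l}\mu_j\mu_l\,\frac{e^{\theta(X_j-X_l)}}{\mathbb Ee^{\theta(X_j-X_l)}}$$
satisfies $\mathbb EV\le1$. By the Hölder bound and Jensen's inequality, for every $i$,
$$
V\ge\sum_{j,l}\mu_j\psi_{ij}(5\lambda)\,\mu_l\psi_{il}(\lambda)\,e^{\theta(X_j-X_l)}
\ge h_i(5\lambda)\,h_i(\lambda)\exp\{\theta(X_i^{5\lambda}-X_i^\lambda)\}.
$$
Put $i=\tau$, take logarithms and expectations, and use $\mathbb E\ln V\le0$. This yields
$$
g(5\lambda)-g(\lambda)\le6\,\frac{\mathcal H(5\lambda)}{5\lambda}+\frac65\,\frac{\mathcal H(\lambda)}{\lambda}.
$$
Summing over $\lambda=5^ms$, $m\in\mathbb Z$, gives
$$\mathbb EX_\tau\le\frac{36}5\sum_{m\in\mathbb Z}\frac{\mathcal H(5^ms)}{5^ms}\qquad\text{for each }s>0.$$
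Average over $s\in[1,5]$ with density $1/(s\ln5)$. $\mathcal{QED}$.

### 2.3 Comparison

For sums of bounded variables the transforms can be controlled only on a bounded range of $\lambda$. Fix $\Lambda\in(0,\infty]$, and for $v\in\mathbb R^p$ consider the condition
$$
\mathbb Ee^{\lambda v'X}\le\frac1{|\mathbb Ee^{\mathbf i\lambda v'Y}|}\qquad\text{for all }0<\lambda<\Lambda. \tag{2.4}
$$
Let $\mathcal U:=\{0,\pm e_1,\dots,\pm e_p\}$ and $\mathcal V:=\{u-\tilde u:u,\tilde u\in\mathcal U\}$. Each $v\in\mathcal V$ involves at most two coordinates. The following is our main result.

**Theorem 2.3.** *Let $X$ and $Y$ be zero mean random vectors in $\mathbb R^p$.*

*a. If (2.4) holds for every $v=e_i-e_j$, then for every $\beta\in\mathbb R^p$,*
$$
\mathbb E\max_i(X_i+\beta_i)\le\mathbb E\max_i(15Y_i+\beta_i)+\frac{5\ln p}{\Lambda}.
$$

*b. If (2.4) holds for every $v\in\mathcal V$, then for every $q\ge1$,*
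$$
\big\||X|_\infty\big\|_q\le15\,\big\||Y|_\infty\big\|_q+\frac{5L}{\Lambda}.
$$
*If also $\Lambda=\infty$, then $\mathbb E\Phi(|X|_\infty)\le\mathbb E\Phi(15|Y|_\infty)$ for every nondecreasing convex $\Phi:[0,\infty)\to\mathbb R$.*

**Remark 2.4.** Part (a) with $\beta=0$ and $\Lambda=\infty$ is (1.1). The last claim in (b) has the form of the classical symmetrization inequality, with no remainder and no dependence on $p$.

**Remark 2.5.** Suppose (2.4) holds with $\Lambda=\infty$ for all $v\in\mathbb R^p$. Apply (a) to finitely many linear forms and pass to a monotone limit. This gives $\mathbb Ef(X)\le\mathbb Ef(15Y)$ for every convex $f:\mathbb R^p\to\mathbb R$. The case of Gaussian $Y$ is the theorem of van Handel (2025).

## 3 Examples

We begin with Gaussian increments and then turn to sample means. For the latter, split $\{1,\dots,n\}$ into consecutive blocks of size $b_n$, the last possibly shorter. Let $\{\varepsilon_l\}$ be iid Rademacher variables independent of the data, and set $\eta_t:=\varepsilon_l$ for $t$ in block $l$. We compare the three vectors
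$$
\bar x=\frac1n\sum_{t=1}^nx_t,\qquad
\bar x^*:=\frac1n\sum_{t=1}^n\eta_tx_t,\qquad
\bar z\sim N(0,\operatorname{Var}(\bar x)).
$$
The $x_t$ have zero mean and need not be stationary.

### 3.1 Gaussian increments

**Corollary 3.1.** *Let $Z$ be a zero mean Gaussian vector. Let $Y$ have zero mean, and suppose $Y_i-Y_j$ has the law of $Z_i-Z_j$ for each pair $(i,j)$.*

*a. Inequality (1.2) holds.*

*b. If $\Delta:=\max_{i,j}\|Z_i-Z_j\|_2>0$, then for all $u>0$,*
$$
\mathbb P\Big(\max_iY_i-\min_iY_i\le\tfrac1{15}\,\mathbb E\max_iZ_i-u\Big)\le e^{-2u^2/\Delta^2}.
$$

*c. Let $Y$ and $Z$ instead be infinite sequences. If $Z$ is almost surely bounded, so is $Y$. Otherwise $Y$ is almost surely unbounded.*

**Remark 3.1.** By Talagrand (1987), $\mathbb E\max_iZ_i$ has the order of the functional $\gamma_2$ of the metric $\|Z_i-Z_j\|_2$. By (a), the same is true of $\mathbb E\max_iY_i$. Part (c) shows that the Gaussian zero-one law for boundedness also depends only on the laws of single increments.

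### 3.2 Bounded, serially independent pairs

**Proposition 3.2.** *Let $|x_{i,t}|\le\mathcal M$ a.s. and $b_n=1$. Suppose that for each $(i,j)$ the pairs $(x_{i,t},x_{j,t})$, $t=1,\dots,n$, are independent. Then for any $A,B\in\{\bar x,\bar x^*,\bar z\}$,*
$$
\big\||A|_\infty\big\|_q\le16\,\big\||B|_\infty\big\|_q+\frac{100\,\mathcal ML}{n}.
$$

**Remark 3.2.** The choice $(A,B)=(\bar x,\bar x^*)$ is symmetrization, and the reverse choice is desymmetrization. The usual proof exchanges $x_t$ with an independent copy. That is not possible here, since three coordinates taken together may be serially dependent.

### 3.3 Bounded, geometric mixing

Let $\alpha_{i,j}(m)$ be the strong mixing coefficient of the bivariate series $(x_{i,t},x_{j,t})$. It is the supremum of $|\mathbb P(\mathcal C\cap\mathcal D)-\mathbb P(\mathcal C)\mathbb P(\mathcal D)|$ over all $t$ and all
$$\mathcal C\in\sigma(x_{i,s},x_{j,s}:s\le t),\qquad\mathcal D\in\sigma(x_{i,s},x_{j,s}:s\ge t+m).$$
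This is at least as large as the coefficient in Hill (2025a), which relates the past of coordinate $i$ to the future of coordinate $j$.

**Assumption 1.** *$n\ge2$, and $\max_{i,j}\alpha_{i,j}(m)\le a\omega^m$ for all $m\ge1$, where $a\ge1$ and $\omega\in(0,1)$.*

Define
$$
\mathcal R_n:=\Big(\frac Ln\Big)^{2/3}(\ln n)^{1/3}+\frac{L(\ln n)^2}{n}+\sqrt{\frac{L}{nb_n}}.
$$

**Proposition 3.3.** *Let Assumption 1 hold and $|x_{i,t}|\le\mathcal M$ a.s. Then for any $A,B\in\{\bar x,\bar x^*,\bar z\}$,*
$$
\big\||A|_\infty\big\|_q\le15\,\big\||B|_\infty\big\|_q+K\mathcal M\mathcal R_n, \tag{3.1}
$$
*where $K$ depends only on $(a,\omega)$. The last term of $\mathcal R_n$ may be dropped if neither $A$ nor $B$ is $\bar x^*$.*

**Remark 3.3.** Fix $q$ and $\mathcal M$. The remainder is of smaller order than Nemirovski's rate $\sqrt{L/n}$ when $L=o(n/(\ln n)^4)$ and $b_n\to\infty$. It is $o(n^{-1/2})$ when $L=o(n^{1/4}/\sqrt{\ln n})$ and $L=o(b_n)$. In the latter case the three maximal moments have the same order for any covariance matrix with $\max_in\mathbb E\bar x_i^2$ bounded away from zero.

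To verify (2.4) we delete a small set of time points. The Cantor-like construction is borrowed from Merlevède et al. (2009). We use it for the Fourier transform as well as the Laplace transform.

**Lemma 3.4.** *Let $c>0$, $\Lambda\in(0,\infty)$ and $n\ge2$. There is a set $\mathcal G\subseteq\{1,\dots,n\}$, depending only on $(c,\Lambda,n)$, with $|\mathcal G|\le Kn\Lambda\ln n$ and the following property. Let $\{\xi_t\}$ be real variables with zero mean, $|\xi_t|\le2$, and mixing coefficients $\alpha(m)\le e^{-cm}$. Then for every real or purely imaginary $z$ with $|z|\le\Lambda$,*
$$
\Big|\mathbb E\exp\Big\{z\sum_{t\notin\mathcal G}\xi_t\Big\}\Big|
\le\exp\Big\{\frac{z^2}2\operatorname{Var}\Big(\sum_{t=1}^n\xi_t\Big)+K|z|^2n\Lambda\ln n\Big\}.
$$
*Here $K$ depends only on $c$.*

### 3.4 Unbounded, geometric mixing

Truncating each coordinate preserves Assumption 1, so sub-exponential tails are not required.

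**Corollary 3.5.** *Let Assumption 1 hold, and let $|x_t|_\infty\in\mathcal L_{q\vee2}$ for each $t$. For every truncation level $\mathcal M>0$, inequality (3.1) holds with the additional term*
$$
K\sqrt L\,\max_t\big\|(|x_t|_\infty-\mathcal M)_+\big\|_{q\vee2}
$$
*on its right side.*

**Remark 3.4.** Suppose $\max_t\||x_t|_\infty\|_r=O(1)$ for some $r>4(q\vee2)$. The additional term is then $O(\sqrt L\,\mathcal M^{1-r/(q\vee2)})$. Take $b_n\ge n^{1/3}$ and $\mathcal M=n^{1/6-\epsilon}$ with $\epsilon>0$ small. The total remainder is $o(n^{-1/2})$ for $\ln p$ up to a positive power of $n$.

### 3.5 Failure of the Gaussian approximation

Take $p=3$; rows may be repeated to obtain any larger $p$. Start with a $3\times n$ array of iid Rademacher variables. Let $F_n$ be the distribution function of $\sqrt n|\bar x_1|$, and put $g_i:=\mathcal I_{\sqrt n|\bar x_i|\le1}-F_n(1)$, where $\mathcal I$ is the indicator function.

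Now reweight the law of the array by the density $1+g_1g_2g_3$. Integrating out any one row leaves density one. Hence any two rows are still independent iid sequences, and $\alpha_{i,j}(m)=0$ for all $m\ge1$. Yet
$$
\mathbb P(\sqrt n|\bar x|_\infty\le u)=F_n(u)^3+\{F_n(u\wedge1)-F_n(u)F_n(1)\}^3.
$$
The first term converges to $\mathbb P(\sqrt n|\bar z|_\infty\le u)$. The second has a positive limit for every $u>0$, and this limit exceeds $0.01$ at $u=1$. Thus the Kolmogorov distance between the two maxima does not vanish.

By uniform integrability, $\mathbb E|\bar x|_\infty/\mathbb E|\bar z|_\infty$ tends to a limit below one. The factor 15 in (3.1) therefore cannot be replaced by one.

## 4 Conclusion

The characteristic functions of single increments bound a maximum from below through the same functional by which their Laplace transforms bound it from above. This gives a comparison inequality free of joint assumptions, and it extends the majorizing measure theorem to processes with individually Gaussian increments. For dependent means it gives symmetrization and two-sided $\mathcal L_q$ bounds under mixing of pairs, where Gaussian approximation can fail.

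We have not optimized the factor 15 or the remainder $\mathcal R_n$. We also leave open whether control of $k$ coordinates at a time brings the factor to one as $k\to\infty$, uniformly in $p$.

## 5 Appendix: technical proofs

**Proof of Theorem 2.3.** Suppose (2.4) holds for all $v=e_i-e_j$. Then $\phi\le\psi$ on $(0,\Lambda)$, so (2.1) gives
$$\mathcal J_\mu(\psi)\le\mathcal J_\mu(\phi)+\mathrm{Ent}(\mu)/\Lambda.$$
The vector $Y+\beta/15$ has the same kernel $\phi$ as $Y$. Apply Proposition 2.1 to it and Proposition 2.2 to $X$, and note that $c_0<15/\pi<5$. For any random index $\tau$ with law $\mu$, and any $\beta$, we obtain
$$
\mathbb EX_\tau\le\mathbb E\max_i(15Y_i+\beta_i)-\sum_i\mu_i\beta_i+\frac{5\,\mathrm{Ent}(\mu)}\Lambda. \tag{5.1}
$$

**Claim (a).** Let $\tau$ be the first index maximizing $X_i+\beta_i$. Then $\mathbb E\max_i(X_i+\beta_i)=\mathbb EX_\tau+\sum_i\mu_i\beta_i$. The claim follows from (5.1) and (2.1).

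**Claim (b).** Inequality (5.1) applies to the vectors $(u'X)_{u\in\mathcal U}$ and $(u'Y)_{u\in\mathcal U}$. Fix $x\ge0$ with $\delta:=\mathbb P(|X|_\infty>x)>0$. Let $\tau=0$ when $|X|_\infty\le x$, and otherwise let $\tau$ maximize $u'X$ over $\mathcal U$. Then $\mu_0=1-\delta$, and
$$
\mathrm{Ent}(\mu)\le\delta+\delta\ln(2p/\delta)=\int_0^\delta\ln(2p/s)\,ds.
$$
Let $w$ be the nonincreasing rearrangement of $|Y|_\infty$ on $(0,1]$. Choose $\beta_0=0$ and $\beta_u=-15w(\delta)$ for $u\ne0$. The first two terms on the right of (5.1) then add up to
$$
15\,\mathbb E(|Y|_\infty-w(\delta))_++15\,\delta w(\delta)=15\int_0^\delta w(s)\,ds.
$$
Put $W(s):=15w(s)+5\ln(2p/s)/\Lambda$. Subtracting $x\delta$ from both sides of (5.1) gives
$$
\mathbb E(|X|_\infty-x)_+\le\int_0^\delta(W(s)-x)\,ds\le\int_0^1(W(s)-x)_+\,ds.
$$
The inequality between the outer terms is trivial when $\delta=0$.

Every nondecreasing convex $\Phi$ on $[0,\infty)$ is $\Phi(0)$ plus a positive mixture of the functions $(\cdot-x)_+$. Hence
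$$\mathbb E\Phi(|X|_\infty)\le\int_0^1\Phi(W(s))\,ds.$$
For $\Lambda=\infty$ this is the last claim. For the first claim, take $\Phi(x)=x^q$ and use Minkowski's inequality with $\int_0^1(\ln(1/s))^qds=\Gamma(q+1)\le q^q$. $\mathcal{QED}$.

**Proof of Corollary 3.1.** For both $Y$ and $Z$, the Fourier and Laplace kernels equal $\exp\{-\lambda^2\|Z_i-Z_j\|_2^2/2\}$.

**Claim (a).** Apply Theorem 2.3.a in both directions with $\Lambda=\infty$.

**Claim (b).** Let $\mu$ be the law of a maximizer of $Z_i$. Proposition 2.2 gives $J:=\mathcal J_\mu(\phi)/\pi\ge\mathbb E\max_iZ_i/15$. Since $\mathcal H_\mu(\phi,\lambda)\le\lambda^2\Delta^2/2$,
$$
J-\frac1\pi\int_0^\infty\frac{\mathcal H_\mu(\phi,\lambda)}{\lambda^2+y^2}\,d\lambda
\le\frac{\Delta^2}{2\pi}\int_0^\infty\frac{y^2\,d\lambda}{\lambda^2+y^2}=\frac{\Delta^2y}4.
$$
Thus (2.2) yields $\mathbb Ee^{2y(J-D)}\le e^{\Delta^2y^2/2}$. Apply Markov's inequality with $y=2u/\Delta^2$, and note that $D\le\max_iY_i-\min_iY_i$.

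**Claim (c).** A zero mean Gaussian sequence is a.s. bounded if and only if $\mathbb E\sup_iZ_i<\infty$ (Ledoux and Talagrand, 1991, Chapter 3). In that case, (a) applied to $Y$ and $-Y$, with monotone convergence, shows that $Y$ is a.s. bounded.

Otherwise $\mathbb E\max_{i\le p}Z_i\to\infty$. If the variances of the increments are bounded, (b) shows that the range of $Y_1,\dots,Y_p$ diverges in probability. If they are unbounded, the same follows from the normality of single increments. The range is monotone in $p$, so it diverges a.s. $\mathcal{QED}$.

**Proof of Proposition 3.2.** Put $\Lambda:=1/(20\mathcal M)$ and $\kappa:=16/15$. Let $\xi$ have zero mean and variance $s^2$, with $|\xi|\le2\mathcal M$, and let $\tilde\xi$ be an independent copy. We have $e^u\le1+u+0.52u^2$ for $|u|\le0.1$, and $\cos u\le1-0.49u^2$ for $|u|\le0.22$. For $0<\lambda<\Lambda$ these give
$$
\mathbb Ee^{\lambda\xi}\le e^{0.52\lambda^2s^2},\qquad
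|\mathbb Ee^{\mathbf i\kappa\lambda\xi}|=\{\mathbb E\cos(\kappa\lambda(\xi-\tilde\xi))\}^{1/2}\le e^{-0.49\kappa^2\lambda^2s^2}\le e^{-0.52\lambda^2s^2}.
$$
An $N(0,s^2)$ variable satisfies the same two bounds.

For $v\in\mathcal V$, each of $nv'\bar x$, $nv'\bar x^*$ and $nv'\bar z$ has the law of a sum of independent variables of these kinds, with variances $\operatorname{Var}(v'x_t)$. Hence (2.4) holds for $X=nA$ and $Y=\kappa nB$. Apply Theorem 2.3.b. $\mathcal{QED}$.

**Proof of Lemma 3.4.** We use the inequality of Ibragimov (1962): if $f$ and $g$ are bounded functions of a past and a future separated by lag $m$, then $|\mathbb Efg-\mathbb Ef\,\mathbb Eg|\le4\alpha(m)\|f\|_\infty\|g\|_\infty$. For complex $f$ and $g$ it holds with 16 in place of 4.

**Step 1 (construction).** Start from the interval $\{1,\dots,n\}$. An interval $J$ with $|J|\le1/\Lambda$, possibly empty, is a *leaf*. Any other interval is split by deleting its
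$$
\gamma(J):=|J|\wedge\big\lceil(4/c)(\Lambda|J|+\ln n)\big\rceil
$$
central points. This leaves intervals $J_0$ and $J_1$, each of length at most $|J|/2$. Continue until only leaves remain, and let $\mathcal G$ be the set of deleted points.

The intervals at depth $d$ are disjoint and have length at most $n2^{-d}$. A split interval therefore has $d\le\log_2n$ and $2^d<n\Lambda$, so at most $2n\Lambda$ intervals are split. Summing $\gamma(J)$ over them gives $|\mathcal G|\le Kn\Lambda\ln n$.

For each interval $J$ in the construction put $U_J:=\sum_{t\in J\setminus\mathcal G}\xi_t$. Let $s_J$ be the sum of $\operatorname{Var}(U_I)$ over the leaves $I\subseteq J$. Let $N_J$ be the number of split intervals contained in $J$, counting $J$ itself if it is split. We prove by induction that, for a constant $K_1$ depending only on $c$,
$$
|\mathbb Ee^{zU_J}|\le B_J:=\exp\{z^2s_J/2+K_1|z|^2\Lambda|J|+16|z|^2N_J\}. \tag{5.2}
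$$

**Step 2 (leaves).** Order the time indices in a product of $\xi$'s, and apply Ibragimov's inequality at the largest spacing $m$. This gives
$$|\mathbb E\xi_{t_1}\xi_{t_2}\xi_{t_3}|\le Ke^{-cm},\qquad
|\mathbb E\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le Ke^{-cm}+|\mathbb E\xi_{t_1}\xi_{t_2}|\,|\mathbb E\xi_{t_3}\xi_{t_4}|.$$
Hence $|\mathbb EU_I^3|\le K|I|$ and $\mathbb EU_I^4\le K|I|^2$ for a leaf $I$.

Also $|zU_I|\le2$. The real number $w:=z^2s_I/2$ satisfies $|w|\le2\Lambda|I|\le2$ and $w^2\le|z|^4\mathbb EU_I^4$. A Taylor expansion and the bound $|1+w|\le e^w+w^2$ give
$$
|\mathbb Ee^{zU_I}|\le e^w+K\big(|z|^3|I|+|z|^4|I|^2\big)\le e^w\big(1+K_1|z|^2\Lambda|I|\big).
$$
This proves (5.2) for leaves.

**Step 3 (split intervals).** The bound on $|w|$ in Step 2 shows that $B_{J_0}B_{J_1}\ge e^{-2\Lambda|J|}$. If $\gamma(J)=|J|$, then $U_J=s_J=0$ and (5.2) is trivial. Otherwise the mixing coefficient between $J_0$ and $J_1$ is at most $n^{-4}e^{-4\Lambda|J|}$.

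For $l=0,1$ we have $|e^{zU_{J_l}}-1|\le|z||J|e^{\Lambda|J|}$. Apply Ibragimov's inequality to these two variables to get
$$
|\mathbb Ee^{zU_J}|\le B_{J_0}B_{J_1}+16|z|^2e^{-2\Lambda|J|}\le B_{J_0}B_{J_1}(1+16|z|^2)\le B_J.
$$

**Step 4 (variance).** Take $J=\{1,\dots,n\}$, so that $N_J\le2n\Lambda$. If times $s\le t$ do not lie in a common leaf, then $[s,t]$ contains a point of $\mathcal G$. Hence
$$
\Big|s_J-\operatorname{Var}\Big(\sum_{t=1}^n\xi_t\Big)\Big|\le2\sum_{u\in\mathcal G}\ \sum_{s\le u\le t}|\mathbb E\xi_s\xi_t|\le K|\mathcal G|.
$$
Insert this in (5.2). $\mathcal{QED}$.

**Proof of Proposition 3.3.** By scaling, take $\mathcal M=1$. Mixing coefficients never exceed $1/4$, so Assumption 1 gives $\max_{i,j}\alpha_{i,j}(m)\le e^{-cm}$ for some $c=c(a,\omega)>0$. Let
$$\Lambda:=\Big(\frac{L}{n\ln n}\Big)^{1/3},$$
and take $\mathcal G$ from Lemma 3.4.

Write $nA=U_A+V_A$. For $A=\bar x$ or $\bar x^*$, the vector $V_A$ collects the summands with $t\in\mathcal G$. For $A=\bar z$, set $V_A=0$.

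**Step 1 (deleted terms).** Suppose a random vector $W$ satisfies $\max_i\mathbb Ee^{\pm\lambda W_i}\le e^{C\lambda^2}$ for some $\lambda>0$. Then $\mathbb P(\lambda|W|_\infty>\ln(2p)+C\lambda^2+u)\le e^{-u}$ for $u>0$, and so
$$
\big\||W|_\infty\big\|_q\le L/\lambda+C\lambda. \tag{5.3}
$$

Now let $T$ be a sum of $N\le n$ zero mean variables bounded by one, with $\alpha(m)\le e^{-cm}$. Theorem 2 of Merlevède et al. (2009) implies
$$\ln\mathbb Ee^{\lambda T}\le K\lambda^2N\qquad\text{for }|\lambda|\le1/\{K(\ln n)^2\},$$
with $K$ depending only on $c$. This applies to each coordinate of $V_A$, conditionally on the multipliers when $A=\bar x^*$. Optimize (5.3) over the allowed $\lambda$ to get
$$
\big\||V_A|_\infty\big\|_q\le K\big\{\sqrt{Ln\Lambda\ln n}+L(\ln n)^2\big\}. \tag{5.4}
$$

**Step 2 (transforms).** Fix $v\in\mathcal V$ and put $\sigma_v^2:=\operatorname{Var}(nv'\bar x)$. Lemma 3.4 applies to $\xi_t=v'x_t$. Conditionally on the multipliers, it also applies to $\xi_t=\eta_tv'x_t$.

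The conditional variance of $nv'\bar x^*$ differs from $\sigma_v^2$ only through pairs of times in different blocks. There are at most $n/b_n$ block boundaries, and the covariances across each one have absolute sum at most $K$. The difference is therefore at most $Kn/b_n$.

Put $r^2:=K(n\Lambda\ln n+n/b_n)$ with $K$ large enough. For all three choices of $A$, and real or purely imaginary $z$ with $|z|\le\Lambda$, we conclude that
$$
|\mathbb Ee^{zv'U_A}|\le\exp\{z^2\sigma_v^2/2+|z|^2r^2/4\}. \tag{5.5}
$$
The term $n/b_n$ is needed only for $\bar x^*$.

**Step 3 (comparison).** Let $\zeta$ be a standard normal vector in $\mathbb R^p$, independent of everything else. Every nonzero $v\in\mathcal V$ has $v'v\ge1$. Thus (5.5) shows that (2.4) holds on $\mathcal V$ for $X=U_A$ and $Y=U_B+r\zeta$.

By (5.3), $\||\zeta|_\infty\|_q\le\sqrt{2L}$. Theorem 2.3.b and Minkowski's inequality give
$$
n\big\||A|_\infty\big\|_q\le15n\big\||B|_\infty\big\|_q+\big\||V_A|_\infty\big\|_q+15\big\||V_B|_\infty\big\|_q+15r\sqrt{2L}+\frac{5L}\Lambda.
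$$
Use (5.4) and the identity $\sqrt{Ln\Lambda\ln n}=L/\Lambda=L^{2/3}(n\ln n)^{1/3}$, and divide by $n$. $\mathcal{QED}$.

**Proof of Corollary 3.5.** Let $y_{i,t}$ be $x_{i,t}$ clipped to $[-\mathcal M,\mathcal M]$ and then centered. The array $\{y_t\}$ is bounded by $2\mathcal M$ and satisfies Assumption 1.

Put $T:=\max_t\|(|x_t|_\infty-\mathcal M)_+\|_{q\vee2}$. Then $\||x_t-y_t|_\infty\|_{q\vee2}\le2T$. By Minkowski's inequality, the same bound holds for $\bar x-\bar y$ and for $\bar x^*-\bar y^*$.

Let $(\bar z,\bar z_y)$ be zero mean and jointly Gaussian, with the covariance of $(\bar x,\bar y)$. Each coordinate of $\bar z-\bar z_y$ has standard deviation at most $2T$, so (5.3) gives $\||\bar z-\bar z_y|_\infty\|_q\le2T\sqrt{2L}$. Apply Proposition 3.3 to $\{y_t\}$ and use the triangle inequality. $\mathcal{QED}$.
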